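# Total dual integrality of partition systems and forbidden minors

Claude

*Autonomous unpublished manuscript*

**Abstract**
Given a connected graph $G$ and integers $0<l\le k$, the $(k,l)$-partition system of $G$ consists of $x\ge 0$ and the inequalities $x(\delta(P))\ge k(|P|-1)+l$, for all partitions $P$ of the vertices into at least two classes. For $l=k$, we prove that it is totally dual integral if and only if $G$ has no prism or pyramid minor. This answers an open problem of Barbato, Grappe, Lacroix, and Lancini, and gives a min–max theorem for 2-edge-connected spanning subgraphs with repeated edges. For $k/3<l<k$, exactly one more minor must be excluded, which corrects their characterization in the odd case. For all $0<l\le k$, excluding the three minors is sufficient, and the system is box-totally dual integral if and only if $G$ is series–parallel.

**Keywords** Total dual integrality · Partition inequality · Edge-connectivity · Subtour relaxation · Forbidden minor

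**Mathematics Subject Classification** 90C27 · 90C57 · 05C83

## 1 Introduction

Many min–max theorems of combinatorial optimization assert that a linear program and its dual both have integer optima. A system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{c^\top x:Ax\ge b\}$ has an integer optimal solution whenever $c$ is integer and the minimum is finite. If $b$ is integer, such a system describes an integer polyhedron [10]. The system is *box-TDI* if it stays TDI under arbitrary lower and upper bounds on the variables.

We study these properties for a basic system of network design. Given a connected graph $G=(V,E)$ and integers $0<l\le k$, the *$(k,l)$-partition system* of $G$ is

$$
x(\delta(P))\ge k(|P|-1)+l\ \text{ for all partitions } P \text{ of } V \text{ with } |P|\ge2,\qquad x\ge0, \tag{1}
$$

where $\delta(P)$ is the set of edges joining distinct classes of $P$. By a theorem of Frank [12], its integer solutions are the multigraphs that can be oriented so as to have $k$ arc-disjoint paths from a root to every vertex, and $l$ arc-disjoint paths back. Singh and Végh [18] used these inequalities to approximate the corresponding design problem.

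For $k=l=1$, System (1) describes the *subtour polyhedron* $\{x\ge0:x(D)\ge2\text{ for all cuts }D\}$. This is the standard relaxation of both the graphical traveling salesman problem and the 2-edge-connected spanning subgraph problem with repeated edges. Its integrality is well understood. Cornuéjols et al. [7] treated series–parallel graphs, and Fonlupt and Naddef [11] determined when all its vertices are tours. It is integer exactly when $G$ has no prism or pyramid minor, see Vandenbussche and Nemhauser [19] and Conforti et al. [5].

Much less is known on the dual side. Chen et al. [2] proved that the cut inequalities, divided by two, form a box-TDI system precisely for series–parallel graphs. Barbato et al. [1] considered System (1) for $(k,l)=(h,h)$ and $(k,l)=(h+1,h)$. On series–parallel graphs, these two systems describe the $2h$- and the $(2h+1)$-edge-connected spanning subgraph polyhedra [4,8], and it is proved in [1] that both are then box-TDI. Open Problem 4.5 of [1] asks for which graphs the first one is TDI. Theorem 5.1 of [1] states that the second one is TDI only for series–parallel graphs.

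**Contributions.** We determine the graphs for which each of these two systems is TDI.

For $l=k$, we prove that System (1) is TDI if and only if $G$ has no prism or pyramid minor (Theorem 6.1). This solves the open problem. It also upgrades the integrality theorems of [5,11,19] to min–max theorems on exactly the same classes of graphs.

For $k/3<l<k$, we prove that System (1) is TDI if and only if $G$ has no prism, pyramid, or lantern minor (Corollary 5.3). The *lantern* is the wheel with four spokes, two consecutive of which are subdivided. This range contains every pair $(h+1,h)$. Hence the "only if" part of [1, Theorem 5.1] is incorrect: the system is TDI for $K_4$, for $K_5$, and for all wheels. The box-TDI results of [1] are not affected.

For all $0<l\le k$, excluding the three minors is sufficient, and System (1) is box-TDI if and only if $G$ is series–parallel (Theorem 4.2). The last statement gives a short proof of the box-TDIness of both systems of [1]. For $l\le k/3$, we do not obtain the full list of forbidden minors for TDIness.

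Our proofs split the graph along 2-vertex cuts and use the Dirac–Lovász description of graphs without two disjoint circuits. Lam [16] followed this route for the theorem of Fonlupt and Naddef, and 2-vertex cuts also play a role in [5]. Gluing integer solutions across a 2-sum is familiar from Hilbert bases of cuts, see [14]. Our treatment of bounds is in the spirit of [3,6], and the uncrossing tools come from [10,12,13,15].

**Outline.** Section 2 contains the preliminaries, and Sect. 3 treats the three forbidden minors. Section 4 deals with sums of graphs and box-TDIness. Sections 5 and 6 are devoted to the cases $l<k$ and $l=k$, respectively.

## 2 Definitions and preliminary results

### 2.1 Graphs and combinatorial objects

Unless they arise as subgraphs, graphs are connected and have at least two vertices. They have no loops but may have parallel edges. For $X\subseteq V$, we write $E(X)$ for the set of edges with both ends in $X$, and $\delta(X)$ for those with exactly one. The incidence vector of a set $A$ is $\chi^A$. A *partition* has at least two classes, and the complements of its classes form a *co-partition*. A graph is *series–parallel* if it has no $K_4$-minor.

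Each of the following graphs is built on a triangle $T=b_1b_2b_3$.

- The *prism*: add a triangle $a_1a_2a_3$ and the three edges $a_ib_i$.
- The *pyramid*: add a vertex $o$, the *apex*, and three paths $b_ia_io$.
- The *lantern*: add a path $b_1a_1a_2b_2$ and two paths $a_id_ib_3$, for $i=1,2$.

Let $K^+_{3,n}$ be obtained from $K_{3,n}$ by adding a triangle on a side of size three. This side is the *core*, and its vertices are denoted by $1,2,3$. By Menger's theorem, a 3-connected graph with two disjoint circuits has a prism minor. The theorem of Dirac and Lovász therefore gives the following.

**Theorem 2.1** [9,17] *A simple 3-connected graph with no prism minor has at most five vertices, is a wheel, or is a spanning subgraph of some $K^+_{3,n}$.*

Two sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$, and $V\setminus(X\cup Y)$ are all nonempty. A family is *cross-free* if no two of its members cross.

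**Lemma 2.2** ([10] and [13, Lemma 15.3.1]) *Let $\mathcal F$ be a cross-free family of nonempty proper subsets of $V$, with repetitions allowed.*

*(i) There are a tree and a map $\varphi$ from $V$ to its nodes, whose image contains all nodes of degree at most two, with the following property. The bipartitions of $V$ induced by the tree edges are distinct, and they are the pairs $\{X,V\setminus X\}$ with $X\in\mathcal F$. In particular, there are at most $2|V|-3$ such pairs.*

*(ii) If all vertices lie in equally many members, then $\mathcal F$ splits into partitions and co-partitions.*

We also use the following result.

**Theorem 2.3** [5, Theorem 5 and Sect. 1.2] *The subtour polyhedron of $G$ is integer if and only if $G$ has no prism or pyramid minor.*

### 2.2 The dual problem

Scaling the right-hand sides does not affect TDIness. We thus set $\rho=l/k\in(0,1]$ and $r(P)=|P|-1+\rho$, and denote by $S_\rho(G)$ the system $x(\delta(P))\ge r(P)$, $x\ge 0$. Real right-hand sides are allowed. A partition with a disconnected class is dominated by a refinement having the same edge set, so this system is equivalent to the multicut systems of [1].

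Since $x\ge0$, it suffices to consider bounds $0\le\lambda\le x\le\mu$, where $\mu_e=\infty$ is allowed. We write $S_\rho(G,\lambda)$ for the system with lower bounds only, and $R_\rho(G,\lambda)$ for its polyhedron. We omit $\lambda$ when it is zero.

For a vector $y\ge 0$ indexed by the partitions, the *load* of an edge $e$ is $y(e)=\sum_{P:e\in\delta(P)}y_P$. The dual problem for the costs $c$ is to maximize

$$
\sum_P r(P)\,y_P+\sum_{e\in E}\psi_e(y(e)), \tag{2}
$$

where $\psi_e(t)=\lambda_e(c_e-t)$ if $t\le c_e$, and $\psi_e(t)=\mu_e(c_e-t)$ otherwise. Each $\psi_e$ is concave and nonincreasing. The system is TDI if and only if (2) has an integer maximizer whenever $c$ is integer and the maximum is finite. Without upper bounds, $y$ ranges over the polytope of *$c$-packings*, defined by $y\ge0$ and $y(e)\le c_e$ for all $e$.

**Observation 2.4**

*(i) TDIness and box-TDIness of $S_\rho(G)$ are inherited by connected minors.*

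*(ii) For fixed $G$, the pairs $(\rho,\lambda)$ for which $S_\rho(G,\lambda)$ is TDI form a closed set.*

*(iii) If $S_\rho(G,\lambda)$ is TDI, the coordinates of the vertices of $R_\rho(G,\lambda)$ are integer combinations of $1$, $\rho$, and the $\lambda_e$.*

**Proof** (i) To contract an edge, give it cost zero. To delete it, give it a large cost, or the upper bound zero in the box case.

(ii) For fixed $c$, there are finitely many integer $c$-packings, and the optimum is continuous in $(\rho,\lambda)$.

(iii) Given a vertex $x$ and an edge $e$, choose an integer $c$ such that $x$ is optimal for both $c$ and $c+\chi^e$. Then $x_e$ is the difference of the two dual optima. ∎

A vector $w\ge0$ indexed by the nonempty proper subsets of $V$ is *regular* if $\sum_{X\ni v}w_X$ takes the same value $\nu$ for all $v\in V$. Its *value* is $\sum_Xw_X-(1-\rho)\nu$. Its *load* on $e=uv$ is

$$
w(e)=\tfrac12\sum_{X:\,e\in\delta(X)}w_X=\sum_{X:\,u\in X,\ v\notin X}w_X .
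$$

Every $y$ has a regular *class vector* $w_X=\sum_{P\ni X}y_P$. It has the same loads as $y$, and its value is $\sum_P r(P)y_P$.

**Lemma 2.5** *For every integer regular $w$, there is an integer $y\ge0$ whose loads are at most those of $w$ and such that $\sum_P r(P)y_P$ is at least the value of $w$. Moreover, if $\rho<1$ and $c\in\mathbb Z^E_+$, the dual of $S_\rho(G)$ has an optimal solution whose partitions have cross-free classes, taken all together.*

**Proof** View $w$ as a family, and repeatedly replace two crossing sets by their intersection and union. This preserves the value, increases no load, and decreases $\sum_X w_X|X||V\setminus X|$. Split the resulting family by Lemma 2.2(ii). Replace each co-partition with $q$ members by the partition of their complements. The loads do not change, and the value grows by $(q-2)(1-\rho)$.

For the last statement, apply this to an integer multiple of the class vector of a rational optimal packing. By optimality, no co-partition with $q\ge3$ occurs. ∎

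### 2.3 Tight sets

For $x\in\mathbb R^E_+$ and $m\in\mathbb R^V$, let $\sigma(X)=m(X)-x(E(X))$. The next lemma is a fractional form of Frank's orientation theorem [12]. Consider the conditions

$$
\sigma(X)\ge1\ \text{ for all }\emptyset\ne X\subsetneq V,\qquad \sigma(V)=1-\rho. \tag{3}
$$

A partition or a nonempty proper subset is *tight* if its inequality holds with equality.

**Lemma 2.6** *A vector $x\ge0$ belongs to $R_\rho(G)$ if and only if some $m$ satisfies (3). A partition is then tight if and only if all its classes are.*

**Proof** Sufficiency and the last statement follow from $\sum_{X\in P}\sigma(X)=\sigma(V)+x(\delta(P))$. By Farkas' lemma, $m$ exists if every integer regular $w$ has value at most $\sum_e x_ew(e)$. For $x\in R_\rho(G)$, this follows from Lemma 2.5. ∎

We will use the identity

$$
\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y)+x(X\setminus Y,\,Y\setminus X), \tag{4}
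$$

whose last term is the weight of the edges joining the two sets. Note also that $V\setminus Z$ is tight exactly when

$$
x\bigl(E(Z)\cup\delta(Z)\bigr)-m(Z)=\rho. \tag{5}
$$

**Lemma 2.7** *Let $\rho<1$, and let $(x,m)$ satisfy (3).*

*(i) If $X$ is tight, then $G[X]$ and $G[V\setminus X]$ are connected.*

*(ii) If two tight sets $X$ and $Y$ cross, then $X\cap Y$ and $X\cup Y$ are tight, and $x(X\setminus Y,Y\setminus X)=0$.*

*(iii) No co-partition with at least three members consists of tight sets.*

*(iv) If $x_e>1$, then $e\in\delta(P)$ for at most one tight partition $P$, and this partition has two classes.*

*(v) If $x>0$ and $\mathcal F$ is a maximal cross-free family of tight sets, then the vectors $(\chi^X,\chi^{E(X)})$ of the members of $\mathcal F$ span those of all tight sets. The same holds for the vectors $\chi^{\delta(X)}$.*

**Proof** (i) The function $\sigma$ is additive over the components of $G[X]$, so $G[X]$ is connected. If $G[V\setminus X]$ had components $Z_1,\dots,Z_q$ with $q\ge2$, then $-\rho=\sigma(V)-\sigma(X)=\sum_i(\sigma(X\cup Z_i)-\sigma(X))\ge0$.

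(ii) This follows from (4).

(iii) Let $P$ be the partition of the $q\ge 3$ complements. Summing (5) gives $x(\delta(P))=q\rho+1-\rho<r(P)$.

(iv) Let $e=uv$. Suppose that $X$ and $Y$ are tight, with $u\in X\setminus Y$ and $v\in Y\setminus X$. By (4), $\sigma(X\cap Y)+\sigma(X\cup Y)<1$, so $Y=V\setminus X$. Apply this to the class of $u$ in one tight partition and the class of $v$ in another, or in the same one.

(v) This is standard uncrossing [15]. By (ii) and $x>0$, the vectors of two crossing tight sets have the same sum as those of their intersection and union. Take a tight set outside the span that crosses the fewest members of $\mathcal F$, and uncross it with one of them. One of the two resulting sets is outside the span and crosses fewer members, a contradiction. Finally, $\chi^{\delta(X)}=\sum_{v\in X}\chi^{\delta(v)}-2\chi^{E(X)}$. ∎

## 3 Three obstructions

In this section we prove the necessity parts of our results by a parity argument. For $\rho=1$, the points used for the prism and the pyramid are the well-known fractional vertices of the subtour polyhedron.

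**Lemma 3.1** *The system $S_\rho(G)$ is not TDI if $G$ has a prism or pyramid minor. If $1/3<\rho<1$, neither is it TDI if $G$ has a lantern minor.*

**Proof** By Observation 2.4(i), we may assume that $G$ is one of the three graphs. We exhibit $(x,m)$ satisfying (3) with $x>0$, and a set $J$ of edges that meets every tight $\delta(P)$ evenly. We then give an integer vector $c$ with $c(J)$ odd which is half a sum of vectors $\chi^{\delta(P)}$ of tight partitions. Thus $x$ is optimal for $c$, and every optimal packing uses only tight partitions and has loads exactly $c$. By parity, no optimal packing is integer. In each case, $\sigma(V)=1-\rho$ is immediate.

*(Prism)* Let $M=\{a_1b_1,a_2b_2,a_3b_3\}$ and $J=E\setminus M$. Set $x=1$ on $M$, $x=\rho/2$ on $T$, $x=(4-\rho)/6$ on the other triangle, and $m=1$. If $X\ne V$ meets $q$ edges of $M$, then $\sigma(X)=q-x(J\cap E(X))$.

- If $q=1$, then $X$ is tight and spans no edge of $J$.
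- If $q=2$, then $X$ spans at most one edge of each triangle. These two edges weigh $(2+\rho)/3\le1$ together, so $\sigma(X)\ge1$, and equality requires both.
- If $q=3$, then $X$ misses a vertex, whose two edges in $J$ weigh at least $\rho$. As $x(J)=2+\rho$, we get $\sigma(X)\ge1$, and equality requires that $X$ spans the other four edges of $J$.

Hence tight sets span an even number of edges of $J$, and $|J|$ is even. The edge sets $\delta(b_i)$, $E$, and $E\setminus f$ for $f\in M$ come from tight partitions. Their half-sum is $c=\chi^T+2\chi^E$, and $c(J)=15$.

*(Pyramid)* Let $J=T$. Set $x=\rho/2$ on $T$ and $x=1$ elsewhere. Set $m_o=1+\rho/2$ and $m=1$ elsewhere. If $G[X]\setminus T$ has $q$ components, then

$$\sigma(X)=q+\tfrac\rho2\bigl(|X\cap\{o\}|-|T\cap E(X)|\bigr).$$

Let $X\neq V$. If $q=1$, then either $X$ spans no edge of $T$, or it contains $o$ and spans exactly one. If $X$ spans $T$ and avoids $o$, then $q\ge3$. In the remaining cases, $\sigma(X)\ge2-\rho$. Hence (3) holds.

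A tight set containing $o$ spans an edge of $T$, so a tight $\delta(P)$ contains zero or two edges of $T$. For each $i$, the cuts $\delta(b_i)$ and $\delta(\{a_i,b_i\})$ are tight, and so is the partition into $\{a_i\}$, $\{b_i\}$, and the rest. The half-sum of these nine vectors is $c=2\chi^T+\chi^E$, and $c(J)=9$.

*(Lantern)* Let $M=\{a_1b_1,a_1d_1,a_2b_2,a_2d_2\}$, $D=\{d_1b_3,d_2b_3\}$, and $J=T\cup\{a_1a_2\}$. Set $m=1$, $x=1$ on $M$, $x=\rho$ on $D$, and

$$x_{b_1b_3}=x_{b_2b_3}=\tfrac{1-\rho}2,\qquad x_{b_1b_2}=\tfrac{3\rho-1}2,\qquad x_{a_1a_2}=\tfrac{3(1-\rho)}2.$$

Then $\sigma(X)=q-x(E(X)\setminus M)$, where $q$ is the number of components of $(X,M\cap E(X))$. The components of $(V,M)$ are $\{b_3\}$ and the sets $Q_i=\{b_i,a_i,d_i\}$, for $i=1,2$.

If $X\cap Q_i=\{b_i,d_i\}$, adding $a_i$ decreases $\sigma$ by at least one. Such a set therefore has $\sigma(X)>1$ once $\sigma>0$ is known for the other nonempty sets. Consider these other sets $X\ne V$.

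- If $q=1$, then $X$ is tight and spans no edge of $J$.
- Let $q=2$. The weight between $Q_i$ and $b_3$ is $(1+\rho)/2<1$, and that between $Q_1$ and $Q_2$ is $1$. So $\sigma(X)\ge1$, and equality holds exactly when $X$ spans $a_1a_2$ and $b_1b_2$.
- If $q=3$, then $X$ misses one of $b_1,b_2,d_1,d_2$. The edges outside $M$ at this vertex weigh $\rho$, and $x(E\setminus M)=2+\rho$. So $\sigma(X)\ge1$, and equality requires that $X$ spans all the other edges outside $M$.

Again, tight sets span an even number of edges of $J$, and $|J|$ is even. The three cuts $\delta(b_i)$, the two cuts $\delta(d_i)$, and the sets $E\setminus f$ for $f\in M$ come from tight partitions. Their half-sum is $c=\chi^T+\chi^D+2\chi^E$, and $c(J)=11$. ∎

## 4 Sums of graphs and box-TDIness

The two sides of a 2-vertex cut interact in the dual through a single number, the total weight of the partitions that separate the two vertices. We show that integer solutions can be glued whenever this number can be chosen integer.

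**Lemma 4.1** *Let $G$ be the union of two edge-disjoint subgraphs $G_1$ and $G_2$. Fix bounds $\lambda\le\mu$ on $E$, and include them in all the systems below.*

*(i) If $G_1$ and $G_2$ share exactly one vertex and their systems are TDI, then so is that of $G$.*

*(ii) Suppose that they share exactly two vertices $u$ and $v$. Let $G_i^+$ be $G_i$ with a new edge $e=uv$, subject only to $x_e\ge0$. Given integer costs on $G_i$, let $h_i(t)$ be the optimum for $G_i^+$ when $e$ has cost $t\ge0$. Assume that the systems of $G_1^+$ and $G_2^+$ are TDI, and that the concave piecewise linear functions $h_i$ have integer breakpoints whenever they are finite. Then the system of $G$ is TDI.*

*(iii) The assumptions of (ii) hold if the system of each $G_i^+$ is TDI for every lower bound $\lambda_e\ge0$.*

**Proof** Let $P^i$ be the restriction of a partition $P$ to $V(G_i)$, with $r(P^i)=0$ if it has a single class. If $P$ does not separate the common vertices, then $r(P)\le r(P^1)+r(P^2)$. Conversely, a partition of $V(G_i)$ that does not separate them extends to $V$ with the same edge set and the same number of classes. This proves (i).

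(ii) Let $c$ be integer with finite optimum for $G$. Then $h_1$ and $h_2$ are finite. If $P$ separates $u$ and $v$, then $r(P)\le r(P^1)+r(P^2)-(1+\rho)$. Restricting an optimal dual solution to both sides shows that the optimum is at most

$$g(t)=h_1(t)+h_2(t)-(1+\rho)t,$$

where $t$ is the weight of its partitions separating $u$ and $v$. Since $g$ is affine between consecutive integers, $g(t')\ge g(t)$ for some integer $t'\ge0$.

Take integer optimal dual solutions for $G_1^+$ and $G_2^+$, with cost $t'$ on $e$, and view them as families of partitions. Let $t_1$ and $t_2$ be their loads on $e$, say $t_2\le t_1\le t'$. Form $t_2$ pairs of partitions separating $u$ and $v$, one from each side. Glue each pair by uniting the two classes of $u$ and the two classes of $v$. In each of the $t_1-t_2$ remaining such partitions, merge the classes of $u$ and $v$, and discard the result if it has one class. Finally, extend to $V$ all partitions not separating $u$ and $v$.

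Each gluing or merging loses at most $1+\rho$, and no load on $E$ increases. The resulting integer solution has value at least $g(t')$, so it is optimal.

(iii) Let $t_0$ be a breakpoint of $h_i$, and choose $\lambda_e$ strictly between the two slopes at $t_0$. Then $\lambda_e>0$, and $t_0$ is the unique maximizer of $h_i(t)-\lambda_et$. Give $e$ this lower bound and an integer cost $C>t_0$. The dual optimum is $\max_{0\le t\le C}\,[h_i(t)+\lambda_e(C-t)]$, and every optimal solution has load $t_0$ on $e$. One of them is integer, so $t_0$ is an integer. ∎

For $(k,l)=(h,h)$ and $(h+1,h)$, the next theorem is due to Barbato et al. [1].

**Theorem 4.2** *For $0<l\le k$, System (1) is box-TDI if and only if $G$ is series–parallel.*

**Proof** If $G$ has two vertices, (2) is a concave function of one variable with integer breakpoints.

Let $G$ be a triangle. Removing $\varepsilon$ from each of the three cuts and adding $2\varepsilon$ to the partition into singletons preserves the loads and gains $(1-\rho)\varepsilon\ge0$. Hence some optimal dual solution avoids one of the cuts. The three remaining partitions form an interval matrix, which is totally unimodular, so there is an integer optimum.

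Any other series–parallel graph has a cut vertex, two parallel edges, or a vertex of degree two with distinct neighbors. Lemma 4.1 applies by induction on the number of edges. In the last two cases, $G_2$ consists of the two edges in question.

Conversely, suppose that $S_\rho(G)$ is box-TDI and that $G$ has a $K_4$-minor. Then $S_\rho(K_4)$ is box-TDI. By Lemma 4.1 and the case of the triangle, subdividing an edge preserves box-TDIness. So the system of the pyramid is TDI, contradicting Lemma 3.1. ∎

## 5 TDIness when $l<k$

Throughout this section, $0<\rho<1$. In order to use Lemma 4.1, we prove a stronger statement, in which prescribed edges carry lower bounds. For $F\subseteq E$, let $G^F$ be obtained by subdividing each edge of $F$ once. The pair $(G,F)$ is *admissible* if $G^F$ has no prism, pyramid, or lantern minor. It is *good* if $S_\rho(G,\lambda)$ is TDI for every $\lambda\ge0$ that vanishes outside $F$.

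Wheels are treated first, by a direct study of the dual. For the other graphs of Theorem 2.1, we analyze the vertices of the primal polyhedron (Claim 5.2). This shows that certain loads are integer, and we then build an integer dual solution from these loads (Claim 5.3).

**Lemma 5.1** *If $G$ is a wheel and $F$ is its rim, then $(G,F)$ is good.*

**Proof** Let $c\in\mathbb Z^E_+$, and write $c_v$ for the cost of the spoke at $v$. Below, $v$ ranges over the rim vertices and $e=uv$ over the rim edges. Put $d_e=p_u+p_v-s_e-t_e$, and consider the linear program

$$
\begin{aligned}
\max\ & (1+\rho)\sum_vp_v-\sum_e(s_e+\rho t_e+\lambda_ed_e)+\alpha+\rho\beta\\
\text{s.t. }\ &0\le\alpha\le\beta\le t_e,\quad \alpha\le s_e\le t_e\le\min\{p_u,p_v\},\quad p_v\le c_v,\quad d_e\le c_e .
\end{aligned}\tag{6}
$$

Every $c$-packing gives a feasible point of (6), as follows.

- $p_v$ is the weight of the partitions separating $v$ from the hub.
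- $t_e$ is the weight of those separating both ends of $e$ from the hub, and $s_e$ is the weight of those that moreover keep these ends together.
- $\beta$ is the weight of those in which the hub is a class, and $\alpha$ is the weight of the partition into the hub and the rim.

The loads are $p_v$ and $d_e$. A nonempty set of rim vertices has more vertices than induced edges, unless it is the whole rim. Hence the weighted number of classes avoiding the hub is at most $\sum p_v-\sum s_e+\alpha$, and $\sum_Py_P\le\sum p_v-\sum t_e+\beta$. So (2) is at most the objective of (6) plus the constant $\sum\lambda_ec_e$.

Conversely, take an integer point of (6). For each $j\ge1$, consider the subgraph of the rim with vertices $\{v:p_v\ge j\}$ and edges $\{e:s_e\ge j\}$. Let $\mathcal A$ be the family of the vertex sets of the components of all these subgraphs. Define $\mathcal B$ likewise from $t$. Then $|\mathcal A|\ge\sum p_v-\sum s_e+\alpha$ and $|\mathcal B|\ge\sum p_v-\sum t_e+\beta$. The members of $\mathcal A$ and the complements in $V$ of the members of $\mathcal B$ form a regular vector of value $|\mathcal A|+\rho|\mathcal B|$, with loads at most $p_v$ and $d_e$. By Lemma 2.5, it remains to find an integer optimum of (6).

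Choose an optimal vertex of (6) with $\beta$ maximum. It has three properties.

(a) *Some $p_v$ equals $c_v$.* Otherwise, adding $\varepsilon$ to all variables gains $(1+\rho)\varepsilon$.

(b) *For each $e$, either $s_e=\alpha$ or $t_e=\min\{p_u,p_v\}$.* Otherwise, moving $\varepsilon$ from $s_e$ to $t_e$ gains $(1-\rho)\varepsilon$.

(c) *Either $\alpha=0$ or $\beta\in\mathbb Z$.* Suppose not. If some $p_v$ equals $\beta$, let $W$ be a maximal rim path of such vertices. By (a), $W$ misses a rim vertex. Add $\varepsilon$ to $p$ on $W$, to $t$ on the $|W|+1$ edges meeting $W$, and to $s$ on the $|W|-1$ edges of $W$. This is feasible, preserves $d$, and gains $(1-\rho)\varepsilon$. Hence $p_v>\beta$ for all $v$. The set $J=\{e:t_e=\beta\}$ is nonempty, since otherwise $\beta$ alone could be increased. Move $\varepsilon$ from $\alpha$ to $\beta$, and from $s_e$ to $t_e$ for all $e\in J$. This is feasible and gains $(|J|-1)(1-\rho)\varepsilon\ge0$, contradicting the choice of $\beta$.

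Let $\gamma=\alpha+\beta$. By (c), modulo 1, one of $\alpha,\beta$ is $0$ and the other is $\gamma$. Suppose that $p,\alpha,\beta$ are not all integer. We construct a nonzero direction, denoted by dots, that preserves every tight constraint.

*Case 1: some $p_v$ is congruent to neither $0$ nor $\gamma$.* Let $W$ be a maximal rim path of such vertices. By (a), it misses a rim vertex. Set $\dot\alpha=\dot\beta=0$ and $\dot p=0$ outside $W$. On $W$, set $\dot p=\pm1$, changing the sign exactly across the edges with $t_e=\beta$.

*Case 2: every $p_v$ is congruent to $0$ or $\gamma$.* Then $\gamma\notin\mathbb Z$. Give each of $p_v,\alpha,\beta$ the derivative $1$ if it is noninteger, and $0$ otherwise.

Now let $e=uv$ with $p_v\le p_u$. Set $\dot t_e=\dot\beta$ if $t_e=\beta$, and $\dot t_e=\dot p_v$ if $t_e=p_v$. Set $\dot s_e=\dot\alpha$ if $s_e=\alpha$, and $\dot s_e=\dot t_e$ if $s_e=t_e$. In both cases these rules are consistent, and $\dot p_u=\dot p_v$ when $t_e=p_u=p_v$.

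By (b), at most one of $\dot s_e,\dot t_e$ is left undefined. If one is, choose it so that $\dot d_e=0$. Otherwise, $(s_e,t_e)$ is $(\alpha,\beta)$, $(\alpha,p_v)$, or $(p_v,p_v)$. If moreover $d_e=c_e$, then respectively

$$p_u+p_v\equiv\gamma,\qquad p_u\equiv\alpha,\qquad p_u\equiv p_v\pmod 1 .$$

In both cases, these congruences give respectively $\dot p_u+\dot p_v=\dot\alpha+\dot\beta$, $\dot p_u=\dot\alpha$, and $\dot p_u=\dot p_v$. That is, $\dot d_e=0$.

This contradicts the choice of a vertex, so $p,\alpha,\beta$ are integer. By (b), at most one of $s_e,t_e$ is not tied to these values. If there is one, it is determined by $d_e=c_e$. Hence the vertex is integer. ∎

**Theorem 5.2** *For $0<\rho<1$, every admissible pair is good. If $\rho>1/3$, every good pair is admissible.*

**Proof** If $(G,F)$ is good, then Lemma 4.1, applied with a triangle to each edge of $F$ in turn, shows that $S_\rho(G^F)$ is TDI. The second statement thus follows from Lemma 3.1.

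We prove the first one by induction on $N=|V|$. By Theorem 4.2, we may assume $N\ge4$. Parallel edges have equal loads. They can be replaced by one edge having their minimum cost and the sum of their lower bounds, placed in $F$ if one of them was. Hence we only consider simple graphs on $N$ vertices.

**Claim 5.1** *If $(G,F)$ is admissible and $G$ is not 3-connected, then $(G,F)$ is good.*

**Proof** If $G$ has a cut vertex, apply Lemma 4.1(i). Otherwise, split $G$ along a 2-vertex cut $\{u,v\}$ into $G_1$ and $G_2$, each having a third vertex. Each side contains a path from $u$ to $v$ of length at least two. Hence $(G_i^+,(F\cap E(G_i))\cup\{e\})$ is admissible, and it is good by induction. Apply Lemma 4.1(ii) and (iii). ∎

Let $K=K_N$ if $N\le5$, and $K=K^+_{3,N-3}$ otherwise. Call $\lambda$ *generic* if it vanishes outside $F$ and the $\lambda_f$, $f\in F$, are positive and linearly independent over $\mathbb Q$ modulo $\mathbb Q+\mathbb Q\rho$. Let

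$$\Gamma=\mathbb Q+\mathbb Q\rho+\sum_{f\in F}\mathbb Z\lambda_f .$$

**Claim 5.2** *Let $(G,F)$ be admissible, where $G$ is a spanning subgraph of $K$, and let $\lambda$ be generic. Then every vertex of $R_\rho(G,\lambda)$ lies in $\Gamma^E$. Consequently, for $c\in\mathbb Z_+^E$, every vertex of the packing polytope that maximizes (2) has integer loads on $F$.*

**Proof** The consequence holds because such a packing $y$ is rational, and its value $\sum r(P)y_P+\sum_{f\in F}\lambda_f(c_f-y(f))$ lies in $\Gamma$.

Suppose that a vertex $x$ is not in $\Gamma^E$. Edges with $x_e=0$ are outside $F$ and can be deleted, so we assume $x>0$. By Claim 5.1 and Observation 2.4(iii), $G$ is 3-connected. Choose $m$ such that $(x,m)$ is a vertex of the polyhedron defined by (3) and $x\ge\lambda$. Let $\mathcal F$ be a maximal cross-free family of tight sets. It contains all tight singletons. An edge is *fixed* if $x_e=\lambda_e$, in which case it belongs to $F$.

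*Case 1: $N\ge6$.* Here $G$ contains $K_{3,n}$, with $n=N-3$. We first find a nonzero vector $\kappa$, supported on $K_{3,n}$, such that $\kappa(\delta(X))=0$ for all $X\in\mathcal F$.

If $n\ge4$, it exists because $\mathcal F$ defines at most $2n+3<3n$ cuts. Let $n=3$. If some $X\in\mathcal F$ has three vertices, then it meets both sides of $K_{3,3}$ by Lemma 2.7(i). So $\delta(X)$ contains a circuit of length four of $K_{3,3}$, and we let $\kappa$ alternate between $1$ and $-1$ on it. Otherwise, the two-element sets among the members of $\mathcal F$ and their complements are disjoint. Some Hamiltonian circuit of $K_{3,3}$ uses none of them as an edge, and we let $\kappa$ alternate on this circuit.

By Lemmas 2.6 and 2.7(v), $\kappa(\delta(P))=0$ for every tight partition $P$. Since $x$ is a vertex, $\kappa$ is nonzero on a fixed edge, say $f=a1$. Let $b$ and $c$ be two other vertices outside the core.

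If $23\in E$, then $G^F$ contains a pyramid with apex $1$ and triangle $a23$. If $12\in E$, it contains a lantern with hub $1$ and rim $a2b3$, whose subdivided spokes are $f$ and the path $1c3$. The edge $13$ is symmetric. A fourth vertex outside the core would yield such an edge by contraction. Hence $G=K_{3,3}$.

If $F$ contains an edge adjacent to $f$, say $a2$, then $G^F$ has a pyramid minor with apex $a$ and triangle $12b$. If $F$ contains an edge disjoint from $f$, say $b2$, then contracting $a2$ gives a lantern. Hence $F=\{f\}$ and $\kappa_f=\pm1$.

The vector $x-\lambda_f\kappa_f\kappa$ satisfies the equations of the tight partitions and vanishes on $f$. These conditions form a rational system of full rank with right-hand side in $\mathbb Q+\mathbb Q\rho$. Thus $x\in\Gamma^E$, a contradiction.

*Case 2: $N\le5$.* We proceed in four steps.

*Step 1: every edge $e$ with $x_e>1$ is fixed and lies in a tight cut.* Suppose not. By Lemma 2.7(iv), either $e$ lies in no tight partition, or it is not fixed and lies in exactly one. In both situations, a direction preserving the tight constraints of $G/e$ extends to one for $G$. So the restriction of $x$ is a vertex for $G/e$, and its coordinates lie in $\Gamma$ by induction. The value $x_e$ is either $\lambda_e$ or determined by a tight cut, so $x\in\Gamma^E$, a contradiction.

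*Step 2: known variables.* Let $\{u,v\}\in\mathcal F$. Then $x_{uv}=m_u+m_v-1\ge1$. If $x_{uv}=1$, then $m_u=m_v=1$. Otherwise, $uv$ is fixed and lies in a tight cut. Either a side of this cut is $\{u\}$ or $\{v\}$, or Lemma 2.7(ii) applies. In both situations, one of $m_u,m_v$ equals $1$. Therefore, all variables occurring in the equation of a member of $\mathcal F$ of size at most two take values in $\Gamma$. We call these variables, and the fixed edges, *known*.

Let $\mathcal Z$ consist of the complements of the members of $\mathcal F$ of size at least three. Its members are singletons and, if $N=5$, disjoint pairs. Each satisfies (5). By Lemma 2.7(iii), the set $U=V\setminus\bigcup\mathcal Z$ is nonempty.

If $\{u\}$, $\{v\}$, and $\{u,v\}$ all belong to $\mathcal Z$, the third equation is equivalent, given the first two, to $x_{uv}=\rho$. We then declare $x_{uv}$ known and remove $\{u,v\}$ from $\mathcal Z$. If a remaining pair $Z$ contains a singleton member, we subtract the equation of that singleton from the equation of $Z$, and let $Z^\circ$ consist of the other vertex. For all other members, let $Z^\circ=Z$. The sets $Z^\circ$ partition $V\setminus U$, so $|\mathcal Z|\le4$.

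*Step 3: an auxiliary graph.* The *unknowns* are the quantities $x_e$ and $-m_v$ that are not known. Each occurs, with coefficient one, in at most two of the equations of $\mathcal Z$. If it occurs in two, it is an edge of $G$ joining the two corresponding sets $Z^\circ$. Let $H$ be the graph with node set $\mathcal Z\cup\{\omega\}$ in which each unknown is an edge joining the equations where it occurs, missing ends being placed at $\omega$. All loops are at $\omega$. They are the unknowns $-m_a$ with $a\in U$, and the unknown edges inside $U$.

The sum of the unknowns at each node of $\mathcal Z$ lies in $\Gamma$. By $\sigma(V)=1-\rho$, so does the sum of all unknowns, and hence so does the sum at $\omega$, with loops counted twice. These sums determine the unknowns, by Lemma 2.7(v) and because $(x,m)$ is a vertex. So each component of $H$ has at most one circuit, and this circuit is odd.

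Removing leaves one at a time shows that the unknowns outside the circuits lie in $\Gamma$. On an odd circuit, consecutive unknowns add up to an element of $\Gamma$. They are therefore all congruent modulo $\Gamma$ to some $\gamma$ with $2\gamma\in\Gamma$, and so is their sum. Since the total lies in $\Gamma$ and some unknown does not, $H$ has two odd circuits in distinct components. As $H$ has at most five nodes, they are a loop at $\omega$ and a triangle $Z_1Z_2Z_3$.

*Step 4: finding a forbidden minor.* No vertex $a$ of $G$ has three edges in $F$. Indeed, $G\setminus a$ is 2-connected with at most four vertices, hence Hamiltonian, and we would obtain a pyramid with apex $a$.

Suppose first that the loop is $-m_a$. Then every known edge at $a$ is fixed, so some edge $au$ is unknown. In $H$, it is not a second loop and does not join $\omega$ to the triangle. Hence $u\in Z_4^\circ$ for a fourth member $Z_4$. Thus $N=5$, we have $Z_i^\circ=\{b_i\}$ for $i\le 3$ and a triangle $b_1b_2b_3$ of $G$, and $au$ is the only unknown edge at $a$. Up to relabeling, the other edges at $a$ are $ab_1,ab_2\in F$. Since $b_3$ has degree at least three, it is adjacent to $u$. This gives a pyramid with apex $a$, a contradiction.

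Hence the loop is an edge $a_1a_2$ inside $U$. Then $N=5$ and $Z_i^\circ=\{b_i\}$ for a triangle $b_1b_2b_3$ of $G$. Each edge of this triangle occurs in two equations, so no $Z_i$ is a pair, and each $V\setminus b_i$ is tight. All edges $a_ib_j$ are known, because $\omega$ is not adjacent to the triangle in $H$. Those outside $F$ are thus members of $\mathcal F$, and they form a matching.

By 3-connectivity, we may assume that $a_1b_1,a_1b_3,a_2b_2,a_2b_3\in E$. We have a wheel with hub $b_3$ and rim $a_1a_2b_2b_1$. As $G^F$ has no lantern, one of the spokes $a_1b_3$, $a_2b_3$ is outside $F$, say $a_1b_3$. Then $\{a_1,b_3\}$ is tight, and $a_1b_1,a_2b_3\in F$.

We have $a_2b_2\notin F$, as otherwise $a_2$ is the apex of a pyramid. So $\{a_2,b_2\}$ is tight. Moreover, $a_2b_1\notin E$. Otherwise it would belong to $F$, and we would obtain a lantern with hub $b_1$ and rim $a_1a_2b_2b_3$.

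Let $X=\{a_1,b_3,a_2\}$ and $Y=\{a_1,b_3,b_1\}$. Their intersection and union are tight, and $a_2b_1\notin E$. By (4), $X$ is tight. But $X$ crosses $\{a_2,b_2\}$ and $x_{b_3b_2}>0$, which contradicts Lemma 2.7(ii). ∎

**Claim 5.3** *The system $S_\rho(K)$ is TDI.*

**Proof** Let $E_0$ be $E(K)$ if $N\le5$, and the core triangle otherwise. For $e\in E_0$, the pair $(K,\{e\})$ is admissible. Indeed, if $N\le5$, the subdivided graph has at most six vertices, one of which has degree two. Otherwise, three vertices cover all its edges. This property is inherited by minors and fails for the three forbidden graphs.

Let $c$ be a nonnegative integer cost vector. Claim 5.2, with a small generic $\lambda_e$, shows that the minimum load of $e$ over all optimal $c$-packings is an integer. Lowering $c_e$ to this value does not change the optimum. After doing so for each $e\in E_0$ in turn, every optimal packing has load $c_e$ on each $e\in E_0$.

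Let $y$ be an optimal packing with cross-free classes, given by Lemma 2.5. These classes are tight for an optimal primal solution, so Lemma 2.7 applies to them.

*Case 1: $N\le5$.* We show that the class vector $w$ of $y$ is integer, which suffices by Lemma 2.5. Represent its support by a tree, as in Lemma 2.2(i). Give the tree edge of $\{X,V\setminus X\}$ the length $w_X+w_{V\setminus X}$. The distance between $\varphi(u)$ and $\varphi(v)$ is then $2c_{uv}$, where $c_{uu}=0$.

For a tree edge $st$, choose $a,a'\in V$ mapped into two distinct branches at $s$ not containing $t$, or $a=a'$ mapped to $s$. Choose $b,b'$ likewise at $t$. The length of $st$ is $c_{ab}+c_{a'b'}-c_{aa'}-c_{bb'}$, an integer. So $w_X$ and $w_{V\setminus X}$ are both integer or both noninteger. In the latter case, call the tree edge *fractional*.

The loads being integer, no path between two nodes of $\varphi(V)$ has exactly one fractional edge. Contract the nonfractional edges. If an edge remains, the neighbor of a leaf contains no node of $\varphi(V)$, so it has degree at least three. Its branches define a partition of $V$, and the complement of each class has positive weight, hence is tight. This contradicts Lemma 2.7(iii).

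*Case 2: $N\ge6$.* By Lemma 2.7(i), a class avoiding the core is a singleton, and a partition used by $y$ that does not split the core is a cut $\delta(v)$. A partition has *type* $i\in\{1,2,3\}$ if it splits the core into $\{i\}$ and the rest. It has *type* $0$ if it splits the core into singletons. Let $\tau_i$ be the weight of type $i$. Then

$$\tau_i+\tau_j+\tau_0=c_{ij}\quad\text{for distinct }i,j\in\{1,2,3\}. \tag{7}$$

Fix $v$ outside the core. By cross-freeness, there is at most one core vertex $i$ such that some class separates $\{v,i\}$ from the other two core vertices. Let $i(v)$ be this vertex, or any core vertex if there is none. For readability, suppose $i(v)=1$. In types $2$ and $3$, the vertex $v$ is in the class of $1$. In type $0$, it is in the class of $1$ or alone.

Let $A$ be the weight of the partitions of type $1$ in which $v$ is with $2$ and $3$. Let $B$ be the weight of those of type $0$ or $1$ that separate $v$ from $1$. Let $D$ be the weight of the cut $\delta(v)$. Then

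$$
\begin{gathered}
0\le A\le\tau_1,\qquad A\le B\le\tau_1+\tau_0,\qquad D\ge0,\\
B+D\le c_{v1},\qquad D-A+c_{1j}\le c_{vj}\quad(j=2,3).
\end{gathered}\tag{8}
$$

The value of $y$ is

$$(1+\rho)(\tau_1+\tau_2+\tau_3)+(2+\rho)\tau_0+\sum_v\bigl(B_v-A_v+(1+\rho)D_v\bigr).$$

Conversely, every solution of (7) and (8) with $\tau\ge0$ comes from a packing of this value, which can be taken integer if the solution is. To build it, place each $v$ independently. It joins $\{2,3\}$ in a weight $A$ of the partitions of type $1$. It is alone in a weight $B-A$ of the remaining partitions of types $0$ and $1$, and it joins $1$ in all the others. Add the cut $\delta(v)$ with weight $D$.

By (7), $\tau_1,\tau_2,\tau_3$ are congruent modulo 1. Suppose that they are noninteger. Decrease each by $\varepsilon$ and increase $\tau_0$ by $2\varepsilon$, which gains $(1-\rho)\varepsilon$. For each $v$ with $A=\tau_{i(v)}$, decrease $A$ by $\varepsilon$. If $D=0$, this is feasible, because $A\notin\mathbb Z$ makes the last constraints of (8) slack. If $D>0$, also decrease $D$ and increase $B$ by $\varepsilon$. In both situations the term of $v$ increases, contradicting optimality. Hence $\tau$ is integer.

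For this $\tau$, choose an optimal vertex of (8) for each $v$. Apart from bounds, (8) has three constraints, on $B-A$, $B+D$, and $D-A$. Any two of them, together with the bounds, form a totally unimodular system. So at a noninteger vertex all three are tight and no bound is. Then adding $(-\varepsilon,\varepsilon,-\varepsilon)$ to $(A,B,D)$ gains $(1-\rho)\varepsilon$, a contradiction. We have obtained an integer optimal packing. ∎

We now complete the induction. Let $(G,F)$ be admissible, with $G$ 3-connected by Claim 5.1. Suppose that $G$ is a wheel with at least five spokes. Subdividing a spoke would create a pyramid minor with apex at its rim end. So $F$ lies in the rim, and Lemma 5.1 applies.

Otherwise, $G$ is a spanning subgraph of $K$ by Theorem 2.1, and $S_\rho(G)$ is TDI by Claim 5.3. Let $\lambda$ be generic and $c\in\mathbb Z^E_+$. By Claim 5.2, some maximizer $y$ of (2) has integer loads on $F$. Lower the costs on $F$ to these loads, and take an integer optimal packing for $S_\rho(G)$ with the new costs. It has at least the value $\sum r(P)y_P$ and no larger load on $F$, so it also maximizes (2). Generic vectors are dense among the nonnegative vectors vanishing outside $F$, so $(G,F)$ is good by Observation 2.4(ii). ∎

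Taking $F=\emptyset$ gives the following.

**Corollary 5.3** *Let $0<l<k$. If $G$ has no prism, pyramid, or lantern minor, then System (1) is TDI. If $l>k/3$, and in particular if $(k,l)=(h+1,h)$, the converse holds.*

In [1, Theorem 5.1], necessity is deduced from the assertion that the system for $(h+1,h)$ describes a noninteger polyhedron as soon as $G$ has a $K_4$-minor. By Corollary 5.3, this polyhedron is integer for $K_4$. What fails for $K_4$ is the description of the $(2h+1)$-edge-connected spanning subgraphs. For $h=1$, the system requires $x(E)\ge7$, whereas $K_4$ is 3-edge-connected with six edges.

The point used for the lantern in Lemma 3.1 is positive only when $\rho>1/3$, which leaves the following question.

**Open Problem 5.4** For $0<l\le k/3$, determine the forbidden minors for the TDIness of System (1).

## 6 TDIness when $l=k$

The 3-connected graphs are now handled by letting $\rho$ tend to $1$. Across a 2-vertex cut, Theorem 2.3 provides the integer breakpoints required by Lemma 4.1, and the lantern need no longer be excluded.

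**Theorem 6.1** *For $l=k$, System (1) is TDI if and only if $G$ has no prism or pyramid minor.*

**Proof** Necessity is Lemma 3.1. We prove sufficiency by induction on $|V|$. As before, we may assume that $G$ is simple. By Theorem 4.2 and Lemma 4.1(i), we may also assume that it is 2-connected with at least four vertices.

Suppose that $G$ is 3-connected. By Theorem 2.1, it is a wheel, or a subgraph of $K_5$ or of some $K^+_{3,n}$. As seen in Claim 5.3, the latter graphs have none of the three minors. By Lemma 5.1 and Theorem 5.2, $S_\rho(G)$ is TDI for all $\rho<1$. By Observation 2.4(ii), so is $S_1(G)$.

Otherwise, split $G$ along a 2-vertex cut into connected subgraphs $G_1$ and $G_2$, each having a third vertex. The graph $G_i^+$ is a smaller minor of $G$, so its system is TDI. By Lemma 4.1(ii), it suffices to show that $h_i$ has integer breakpoints.

Fix nonnegative integer costs on $G_i$. Let $f(\xi)$ be the minimum cost of the edges of $G_i$ over the points of $R_1(G_i^+)$ with $x_e=\xi$. The function $f$ is finite, convex, and nonincreasing. The polyhedron $R_1(G_i^+)$ is the subtour polyhedron of $G_i^+$. Its vertices are integer, and each of their positive coordinates lies in a tight cut, hence is at most two. Therefore,

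$$h_i(t)=\min\{f(0),\ f(1)+t,\ f(2)+2t\}.$$

By convexity, the breakpoints of $h_i$ are among $f(0)-f(1)$ and $f(1)-f(2)$.

The value $f(0)$ is the optimum over the face $x_e=0$, and $f(2)=h_i(0)$. Both are integers. For $f(1)$, subdivide $e$ into two edges $e'$ and $e''$. The resulting graph is still a minor of $G$, so its subtour polyhedron is integer by Theorem 2.3. On its face $x_{e'}+x_{e''}=2$, the path acts in the cut inequalities as an edge of value $\min\{x_{e'},x_{e''}\}\le1$, and the value $1$ is allowed. The minimum cost of the edges of $G_i$ over this face is thus $f(1)$, which is an integer as well. ∎

For $c\in\mathbb Z^E_+$, let $\pi(G,c)$ be the maximum of $|P_1|+\dots+|P_q|$ over all families of partitions $P_1,\dots,P_q$ such that each edge $e$ lies in at most $c_e$ of the sets $\delta(P_j)$.

**Corollary 6.2** *The following statements are equivalent.*

*(i) $G$ has no prism or pyramid minor.*

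*(ii) For every $c\in\mathbb Z^E_+$, the minimum cost of a 2-edge-connected spanning subgraph of $G$, with repeated edges allowed, equals $\pi(G,c)$.*

*(iii) The system consisting of $x\ge0$ and $\frac12x(D)\ge1$ for all cuts $D$ is TDI.*

**Proof** The optimum over $R_1(G)$ lies between the two quantities in (ii), and the integer points of $R_1(G)$ are the subgraphs considered there. Hence (i) and (ii) are equivalent by Theorem 6.1. Replacing each partition by the cuts of its classes turns an integer optimal packing into an integer optimal dual solution for the system in (iii). So (i) implies (iii). Finally, (iii) implies that the subtour polyhedron is integer [10], which gives (i) by Theorem 2.3. ∎

Let $\Theta$ consist of two vertices joined by three internally disjoint paths of length three. Fonlupt and Naddef [11] proved that the subtour polyhedron is the convex hull of the closed spanning walks exactly when $G$ has no prism, pyramid, or $\Theta$ minor. Together with Theorem 6.1, this gives a min–max theorem for the graphical traveling salesman problem.

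**Corollary 6.3** *The minimum cost of a closed walk visiting all vertices of $G$ equals $\pi(G,c)$ for every $c\in\mathbb Z^E_+$ if and only if $G$ has no prism, pyramid, or $\Theta$ minor.*
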